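# A 0.32-Approximation for Non-Monotone Submodular Maximization on Interval Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximization of a non-negative submodular function, given by a value oracle and not assumed to be monotone, over the independent sets of an interval graph. Moseley and Sviridenko obtained a .188-approximation for this problem. We give a randomized polynomial-time algorithm whose expected value is at least .32 times the optimum. The degree of the polynomial is a very large constant.

The algorithm does not optimize the multilinear extension. It rounds a lifted fractional solution on a tree of cells, and derives from each run of the rounding an affine function that guides the next run. As a complement, we show that a recent algorithm of Aggarwal and Du yields a $(\sqrt3-\frac32-\epsilon)$-approximation, about .232, for all chordal graphs in time polynomial in the input size and $1/\epsilon$.

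**Keywords and phrases** Submodular Maximization, Interval Scheduling, Randomized Rounding, Approximation Algorithms

## 1 Introduction

A function $f:2^U\to\mathbb R_{\ge0}$ on a universe $U$ of $n$ elements is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq U$. Under an *interval constraint*, every element is an interval on the line, and the family $\mathcal I$ of feasible solutions consists of the sets of pairwise disjoint intervals. The task is to approximate $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$ with an oracle that evaluates $f$ on any subset of $U$. Linear objectives can be optimized exactly by dynamic programming. This paper concerns the general case, in which adding an element may lower the value.

Feldman [11] gave a $\frac1{2e}\simeq.1839$-approximation. Moseley and Sviridenko [14] improved it to .188, which to our knowledge is the best published ratio. Chekuri and Quanrud [7] extended the ratio $\frac1{2e}$ to a class that includes all chordal graphs.

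**Relaxing and Rounding.** The usual approach maximizes the multilinear extension $F(x)=\mathbb E[f(R_x)]$, where $R_x$ contains each element $j$ independently with probability $x_j$. A contention resolution scheme [8] then makes $R_x$ feasible. Feldman uses measured continuous greedy [12] for the first step. Moseley and Sviridenko gain by running the greedy process on the value that remains after contention resolution.

The first step has recently been settled for down-closed polytopes. Aggarwal and Lu [2] obtained the ratio $4/9$, Aggarwal and Du [1] obtained $2\sqrt3-3$, and Chen et al. [9] characterized the optimal ratio, which is below .4705. Combining these results with a rounding that keeps half of $F(x)$, as we do in Theorem 2, gives less than .236.

**Upper Bounds Derived from the Rounding.** Our main algorithm compares its output with the optimum directly. Given a fractional solution $z$, it produces a feasible set $S$ and a random affine function $\Lambda$. In expectation, $\Lambda$ is large at the optimal solution, while $\Lambda(z)$ is at most about $f(S)$. Online gradient ascent closes the gap between these two values.

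Several ingredients come from earlier work. The reduction from affine bounds to online linear optimization is that of Pedramfar and Aggarwal [15], also used in [1, 2]. The damping that protects the optimum from harmful elements adapts measured continuous greedy [12] to groups of intervals, and the final pruning follows [8]. The decomposition uses shifting [5, 13], and the relaxation uses local distributions in the style of Sherali and Adams [16]. Enumerating schedules within blocks of the line appears in [10].

### 1.1 Results

▶ **Theorem 1.** *There is a randomized polynomial-time algorithm that, given $n$ intervals and a value oracle for a non-negative submodular function $f$ on them, returns a set $S$ of pairwise disjoint intervals with $\mathbb E[f(S)]\ge .32\cdot\mathrm{OPT}$.*

The assumption $f(\emptyset)=0$ of [14] is not needed. The degree of the polynomial is a very large absolute constant. The second result, a short consequence of [1], has a weaker ratio but a moderate running time and a wider scope. It is proved in Appendix A.

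▶ **Theorem 2.** *For every $\epsilon>0$, a non-negative submodular function given by a value oracle can be maximized over the independent sets of a chordal graph with expected ratio $\sqrt3-\frac32-\epsilon$, in time polynomial in $n$ and $1/\epsilon$.*

**Overview of the Analysis.** After a small fraction of the intervals is discarded, the rest are distributed among a tree of cells. A feasible solution uses a bounded number of intervals from each cell, so a cell can propose a whole feasible group at once. Each cell does so with probability about $\theta=.57$ and receives a random time label. A proposal blocks the descendant cells that it meets.

To compare the result with a feasible solution $O$, we cancel the blocking done by all cells that $O$ does not cover, and collect the proposals made before a random time $t$. This set together with $O$ has expected value about $e^{-t}f(O)$ or more. Submodularity bounds the same value from above by an affine function of $O$.

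The difficulty is to pay for the proposals that reappear when blocking is cancelled. Suppose a cell's fractional solution covers a descendant with probability $c$. The rounding blocks that descendant with probability only about $\theta c$, and we show that the surplus suffices. One correlation obstructs this argument: the proposals that block the descendant may be exactly those that leave it a large marginal value. To offset it, a small fraction of the cells are *phantoms*. They contribute to the upper bound, but never block and never enter the output.

## 2 Preliminaries

Write $f(B\mid Z)=f(B\cup Z)-f(Z)$. For disjoint $B$ and $Z$, let
$$g(B\mid Z)=\max_{B'\subseteq B}f(B'\mid Z).$$
This quantity is non-negative and non-decreasing in $B$. By submodularity it is non-increasing in $Z$. Let $M\le\mathrm{OPT}$ be the largest value of a set with at most one element. Then $g\le nM$. If $M=0$ then $f$ is identically zero, so assume $M>0$.

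We represent the intervals as non-empty sets of consecutive points of $\{1,\dots,n\}$, which can be done without changing which pairs intersect. We write $x(A)=\sum_{j\in A}x_j$.

If $O_1,\dots,O_D$ partition $O$, submodularity gives $\sum_\ell (f(O)-f(O\setminus O_\ell))\le f(O)-f(\emptyset)$. Hence
$$\frac1D\sum_\ell f(O\setminus O_\ell)\ge\Big(1-\frac1D\Big)f(O).\tag{1}$$

The proof of Theorem 1 uses two known results.

▶ **Theorem 3** ([6]; see also [14]). *Let $f$ be non-negative and submodular, and let $O$ be a fixed set. If a random set $X$ contains each element with probability at most $y$, not necessarily independently, then $\mathbb E[f(O\cup X)]\ge(1-y)f(O)$.*

▶ **Theorem 4** ([17]). *Let $Q$ be a closed convex set of diameter at most $\rho$. Let $\Lambda_1,\dots,\Lambda_T$ be affine functions, possibly chosen adaptively, whose gradients have norm at most $G$. Let $z_1\in Q$, and let $z_{r+1}$ be the projection onto $Q$ of $z_r+\frac{\rho}{G\sqrt T}\nabla\Lambda_r$. Then $\sum_r(\Lambda_r(z^*)-\Lambda_r(z_r))\le\rho G\sqrt T$ for every $z^*\in Q$.*

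## 3 Non-Monotone Functions under an Interval Constraint

The constants that determine the ratio are
$$\theta=.57,\qquad q=\tfrac1{144},\qquad p=1-q.$$
They satisfy $p\,\theta e^{-\theta}>.3201$. The constants that control the error are
$$\varepsilon=10^{-5},\qquad \delta=\varepsilon^2/4,\qquad D=1/\varepsilon,\qquad b=2/\delta+1,\qquad K=Db^D.$$

**The Relaxation.** For a set $\Pi$ of points with $1\le|\Pi|\le K$, let $\mathcal I(\Pi)$ consist of the feasible sets all of whose intervals meet $\Pi$. These sets have at most $K$ intervals. A point $z$ of the polytope $Q_0$ has non-negative coordinates $x_j$ for $j\in U$ and $z_{\Pi,A}$ for $A\in\mathcal I(\Pi)$. For every $\Pi$ they satisfy
$$\sum_{A}z_{\Pi,A}=1,\qquad\qquad \sum_{A\ni j}z_{\Pi,A}=x_j\quad\text{for each $j$ that meets $\Pi$.}$$
There are $d=n^{O(K)}$ coordinates. Taking $|\Pi|=1$ shows that the intervals containing any one point have total $x$-weight at most 1.

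Each $O\in\mathcal I$ gives an integral point $z^O\in Q_0$, in which $z_{\Pi,A}=1$ for $A=\{j\in O: j\text{ meets }\Pi\}$. The algorithm works in
$$Q=\{z\in Q_0: z_{\Pi,\emptyset}\ge\varepsilon\text{ for all }\Pi\}.$$
We now describe one round of the algorithm at a point $z\in Q$.

**Windows.** We build a tree of sets of consecutive points, called windows, with root $\{1,\dots,n\}$. To split a window $W$, consider the intervals with exactly one endpoint in $W$ and the other outside it. Place the weight $x_j$ of each on its endpoint in $W$. Every such interval contains the first or the last point of $W$, so the total weight is at most 2.

Make the first point of $W$ a *cut point* and scan to the right. A point becomes a cut point when the weight after the previous cut point, up to and including this point, exceeds $\delta$. The children of $W$ are the maximal runs of points that are not cut points. Thus $W$ has at most $b$ cut points and at most $b$ children, and each child carries weight at most $\delta$. Every window has its own cut point, so there are at most $n$ windows.

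The *home* of an interval is the deepest window containing it. Every interval contains a cut point of its home.

**Cells.** Draw $\ell$ uniformly from $\{0,\dots,D-1\}$. Discard the intervals whose home has depth congruent to $\ell$ modulo $D$, and call the others *kept*. The *cells* are the root and the windows of depth congruent to $\ell+1$. They form a tree under inclusion. Each window belongs to the nearest cell at or above it. For a cell $v$, define the following.

- $\Pi_v$ is the set of cut points of the windows that belong to $v$.
- $N_v$ is the set of kept intervals whose home belongs to $v$.
- $C_v$ is the set of kept intervals that properly contain $v$.
- $P(v)$ is the set consisting of $v$ and its ancestor cells.

The sets $N_v$ partition the kept intervals. The windows of a cell occupy at most $D$ depths, so $1\le|\Pi_v|\le K$. Every interval of $N_v\cup C_v$ meets $\Pi_v$. For $z'\in Q_0$ define the linear function
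$$s_v(z')=\sum_{A:\,A\cap C_v=\emptyset}z'_{\Pi_v,A}.$$
A feasible set has at most one interval of $C_v$, so $s_v(z)=1-x(C_v)$. Also $s_v(z)\ge\varepsilon$, because $z\in Q$.

Draw $A$ with probabilities $z_{\Pi_v,A}$, and let $\mathcal D_v$ be the distribution of $A\cap N_v$ conditioned on $A\cap C_v=\emptyset$. Every interval of $N_v$ intersects every interval of $C_v$. Hence a sample from $\mathcal D_v$ contains $j\in N_v$ with probability $x_j/s_v(z)$.

**Proposals.** All of the following choices are independent. Each cell $v$ is *real* with probability $p$ and a *phantom* otherwise. It also has a sequence of pairs $(a,\tau)$, with $a\sim\mathcal D_v$ and $\tau$ uniform in $[0,1]$. The first pair $(a_v,\tau_v)$ gives its *proposal* and its *label*. Define recursively
$$B_v=a_v\setminus\widehat Y_v^{\tau_v},\qquad\qquad Y_v^t=\begin{cases}B_v&\text{if }\tau_v<t,\\ \emptyset&\text{otherwise,}\end{cases}$$
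where $\widehat Y_v$ is constructed like $Y_v$ from the sequence with its first pair removed. The recursion continues only while the labels decrease, so it reads more than $r$ pairs with probability at most $1/r!$. Note that $\widehat Y_v$ has the same distribution as $Y_v$ and is independent of $(a_v,\tau_v)$.

A cell $u$ *blocks* a proper descendant $w$ if $u$ is real, $\tau_u\le\theta$, and some interval of $a_u$ meets $w$. Let $R$ be a set of cells. A cell $w$ is *present under $R$* if $w\in R$, or if $w$ is real and every cell blocking $w$ lies in $R$. Put
$$X_R^t=\bigcup_{w\text{ present under }R}Y_w^t.$$
This set is non-decreasing in both $t$ and $R$.

**The Solution $S$.** For each cell $w$ that is present under $\emptyset$ and has $\tau_w\le\theta$, find by enumeration a subset of $B_w$ attaining $g(B_w\mid X_\emptyset^{\tau_w})$. The union of these subsets is $S$.

**The Function $\Lambda$.** Draw $t$ uniformly from $[0,\theta]$. For a cell $w$, list $P(w)$ from the root downward as $u_1,\dots,u_k,u_{k+1}=w$. Define
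$$\alpha_{w,i}=\mathbf 1[\tau_w<t\text{ and $w$ is present under }P(u_i)]\cdot g\big(B_w\mid X^{\tau_w}_{P(u_i)}\big),$$
$$\beta_w(A)=g\big((A\cap N_w)\setminus Y_w^t\ \big|\ X^t_{P(w)}\setminus N_w\big).$$
For $z'\in Q_0$ let
$$L_w(z')=\sum_{i=1}^{k}\big(s_{u_i}(z')-s_{u_{i+1}}(z')\big)\alpha_{w,i}+s_w(z')\,\alpha_{w,k+1}+\sum_{A:\,A\cap C_w=\emptyset}z'_{\Pi_w,A}\,\beta_w(A),$$
$$\Lambda(z')=\theta e^{t-\theta}\Big(f(\emptyset)+\sum_wL_w(z')\Big).$$
The cells and all random choices are those generated from $z$, so $\Lambda$ is affine in $z'$. Each entry of its gradient is at most $2n^2M$ in absolute value.

**The Algorithm.** The rounds are linked by gradient ascent.

> **Algorithm 1.**
> 1. Set $z_1=z^\emptyset$ and $T=\lceil(2n^2d/\varepsilon)^2\rceil$.
> 2. For $r=1,\dots,T$, generate $S_r$ and $\Lambda_r$ from $z_r$ with fresh randomness. Let $z_{r+1}$ be the projection onto $Q$ of $z_r+\nabla\Lambda_r/(2n^2M\sqrt T)$.
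> 3. Return the set $S_r$ of largest value.

Each projection is a convex quadratic program of polynomial size. We analyze the algorithm with exact real numbers. Truncating the recursion and using polynomially many bits costs an arbitrarily small fraction of OPT, which the slack between .3201 and .32 absorbs.

### 3.1 Analysis

The first lemma says that an interval from a higher cell rarely covers only part of a cell.

▶ **Lemma 5.** *Let $v$ be a cell, and let $N^\uparrow_v$ be the union of $N_u$ over the proper ancestor cells $u$ of $v$. Then $C_v\subseteq N_v^\uparrow$, and the intervals of $N^\uparrow_v\setminus C_v$ that meet $v$ have total $x$-weight at most $\delta$.*

**Proof.** The home of an interval of $C_v$ properly contains $v$, which gives the inclusion.

Let $j\in N_v^\uparrow\setminus C_v$ meet $v$, and let $W$ be the parent window of $v$. The home of $j$ is a proper ancestor window of $v$. It is not $W$, since intervals with home $W$ were discarded. So $j$ is not contained in $W$, and in particular $j\ne v$. Thus $j$ meets $v$ without containing it, and so it has one endpoint in $v$ and the other outside $W$. When $W$ was split, such endpoints had total weight at most $\delta$. ◀

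▶ **Lemma 6.** *The set $S$ is feasible, and $f(S)\ge f(\emptyset)+\sum_w g(B_w\mid X_\emptyset^{\tau_w})$. The sum is over the cells present under $\emptyset$ with $\tau_w\le\theta$.*

**Proof.** Each proposal is feasible and lies inside its cell, and incomparable cells are disjoint. If a cell $u$ and a proper descendant $w$ both occur in the sum, then $u$ does not block $w$, so $a_u$ does not meet $w$. This proves feasibility.

Now add the chosen subsets in order of their labels. The set built before $w$ is contained in $X_\emptyset^{\tau_w}$. By submodularity, $w$ adds at least $g(B_w\mid X_\emptyset^{\tau_w})$. ◀

▶ **Lemma 7.** *For every cell $v$, interval $j\in N_v$ and $t\in[0,1]$, we have $\Pr[j\in Y_v^t]\le1-e^{-t}$.*

**Proof.** Let $y(t)=\Pr[j\in Y_v^t]$ and $\xi=\Pr[j\in a_v]$. The recursion gives $y(t)=\int_0^t\xi\,(1-y(\tau))\,d\tau$. Hence $y(t)=1-e^{-\xi t}$. ◀

The next lemma shows that $\Lambda$ is large at every good solution.

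▶ **Lemma 8.** *For every $z\in Q$ and $O\in\mathcal I$, we have $\mathbb E[\Lambda(z^O)]\ge(1-\varepsilon)\,\theta e^{-\theta}f(O)$.*

**Proof.** Fix all random choices. Let $O'$ be the kept part of $O$, let $R=\{v:O\cap C_v=\emptyset\}$, and put $X=X_R^t$. The set $R$ contains the root and is closed under taking ancestors. Since $O$ is feasible, $R$ contains every cell $v$ with $O\cap N_v\ne\emptyset$. Moreover $s_v(z^O)=\mathbf 1[v\in R]$.

For a cell $w$, let $i(w)$ be the index with $R\cap P(w)=P(u_{i(w)})$. Then
$$L_w(z^O)=\alpha_{w,i(w)}+\mathbf 1[w\in R]\,\beta_w(O).$$
The cell $w$ is present under $R$ exactly when it is present under $P(u_{i(w)})$. Build $X$ in order of the labels. Since $X_R^{\tau_w}\supseteq X_{P(u_{i(w)})}^{\tau_w}$, we get
$$f(X)\le f(\emptyset)+\sum_w\alpha_{w,i(w)}.$$
For $w\in R$ we have $X\cap N_w=Y_w^t$ and $X\supseteq X^t_{P(w)}$. Therefore
$$f(O'\mid X)\le\sum_{w\in R}f\big((O\cap N_w)\setminus Y_w^t\mid X\big)\le\sum_{w\in R}\beta_w(O).$$
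Adding the two bounds gives $\Lambda(z^O)\ge\theta e^{t-\theta}f(O'\cup X)$.

Conditioned on $\ell$ and $t$, Lemma 7 and Theorem 3 give $\mathbb E[f(O'\cup X)]\ge e^{-t}f(O')$. Finally, $\mathbb E[f(O')]\ge(1-\varepsilon)f(O)$ by (1). ◀

The main technical lemma bounds $\Lambda$ at the point that generated it. Its proof is in Section 4.

▶ **Lemma 9.** *For every $z\in Q$, we have $\mathbb E[\Lambda(z)]\le\frac{1+\varepsilon}{p}\,\mathbb E[f(S)]$.*

**Proof of Theorem 1.** Let $O$ be optimal and put $z^*=(1-\varepsilon)z^O+\varepsilon z^\emptyset$, which lies in $Q$. Condition on $z_r$ and apply Lemma 8 to $O$ and to $\emptyset$. This gives
$$\mathbb E[\Lambda_r(z^*)]\ge(1-\varepsilon)^2\theta e^{-\theta}\,\mathrm{OPT}.$$
Theorem 4, with $\rho=\sqrt d$ and $G=2n^2M\sqrt d$, shows that in every run
$$\frac1T\sum_r\Lambda_r(z_r)\ge\frac1T\sum_r\Lambda_r(z^*)-\varepsilon M.$$
Take expectations and apply Lemma 9 in each round to obtain
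$$\mathbb E\big[\max_rf(S_r)\big]\ge\frac p{1+\varepsilon}\Big((1-\varepsilon)^2\theta e^{-\theta}-\varepsilon\Big)\mathrm{OPT}\ge(.3201-2\varepsilon)\,\mathrm{OPT}.$$
The returned set is feasible by Lemma 6. ◀

## 4 Proof of Lemma 9

Fix $z$ and $\ell$, so that the cells are fixed. We treat each cell $w$ separately. As before, $P(w)=\{u_1,\dots,u_{k+1}\}$ with $u_{k+1}=w$. Write $s_i=s_{u_i}(z)$, and set $P(u_0)=\emptyset$.

For $t\in[0,\theta]$, let $\mathbb E_t$ denote expectation when $w$ is declared real and $\tau_w$ is set to $t$, with all other choices random. In this experiment $B_w=a_w\setminus\widehat Y_w^t$. For $0\le i\le k+1$ define
$$H_i(t)=\mathbb E_t\Big[\mathbf 1[\text{none of }u_{i+1},\dots,u_k\text{ blocks }w]\cdot g\big(B_w\mid X^t_{P(u_i)}\big)\Big],$$
$$I_i=\int_0^\theta H_i(t)\,dt,\qquad\qquad J_i=\int_0^\theta p\,(1-e^{t-\theta})H_i(t)\,dt.$$
We have $0\le J_i\le I_i$. Also $H_{k+1}\le H_k$, because both indicators equal 1 and $X^t_{P(u_k)}\subseteq X^t_{P(w)}$.

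Write $I_0(w)$ to show the dependence on the cell. By Lemma 6,
$$\mathbb E[f(S)]\ge f(\emptyset)+p\sum_wI_0(w).\tag{2}$$
We first express the contribution of $w$ to $\Lambda(z)$ in the same terms.

▷ **Claim 10.** $\displaystyle\mathbb E\big[\theta e^{t-\theta}L_w(z)\big]\le\Gamma_w:=\sum_{i=1}^k(s_i-s_{i+1})J_i+s_{k+1}I_k.$

**Proof.** Condition on the threshold $t$. For $i\le k$, the cell $w$ must be real to be present under $P(u_i)$, so $\mathbb E[\alpha_{w,i}]=p\int_0^tH_i$. Under $P(w)$ it does not matter whether $w$ is real, so $\mathbb E[\alpha_{w,k+1}]=\int_0^tH_{k+1}$.

The last sum in $L_w(z)$ equals $s_{k+1}$ times the mean of $\beta_w(a)$ for a fresh sample $a\sim\mathcal D_w$. The set $a\setminus Y^t_w$ is distributed as $B_w$ given $\tau_w=t$. The set $X^t_{P(w)}\setminus N_w$ does not depend on the choices of $w$. Hence this sum has expectation $s_{k+1}H_{k+1}(t)$.

Multiply by $e^{t-\theta}$ and integrate over $[0,\theta]$, using
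$$\int_0^\theta e^{t-\theta}\int_0^tH(\tau)\,d\tau\,dt=\int_0^\theta(1-e^{\tau-\theta})H(\tau)\,d\tau.$$
The term with $\alpha_{w,i}$ for $i\le k$ gives $(s_i-s_{i+1})J_i$. The remaining two terms together give $s_{k+1}I_{k+1}\le s_{k+1}I_k$. ◁

The following lemma accounts for a single ancestor. It is proved in Section 5.

▶ **Lemma 11.** *Let $1\le i\le k$, and suppose that $a_{u_i}$ meets $w$ with probability at most $c\le1$. Then*
$$(1-c)I_i+cJ_i\le I_{i-1}\qquad\text{and}\qquad J_i-J_{i-1}\le cI_i.$$

**Proof of Lemma 9.** Since $\theta e^{t-\theta}\le1$, inequality (2) and Claim 10 reduce the lemma to showing $\Gamma_w\le(1+\varepsilon)I_0$ for every cell $w$. For the root we have $\Gamma_w=I_0$, so assume $k\ge1$.

For $1\le i\le k+1$, let
$$\sigma_i=1-x\big(\{j\in N_{u_1}\cup\dots\cup N_{u_{i-1}}: j\text{ meets }w\}\big),\qquad\eta_i=s_i-\sigma_i.$$
Recall that $s_i=1-x(C_{u_i})$. Every interval of $C_{u_i}$ meets $w$, and every interval meeting $w$ meets $u_i$. Lemma 5 therefore gives $0\le\eta_i\le\delta$, and so $\sigma_i\ge\varepsilon-\delta\ge\varepsilon/2$. Also $\sigma_1=1$ and $\eta_1=0$.

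Put $c_i=1-\sigma_{i+1}/\sigma_i$. By the union bound, $a_{u_i}$ meets $w$ with probability at most $(\sigma_i-\sigma_{i+1})/s_i\le c_i$. The first inequality of Lemma 11, multiplied by $\sigma_i$, reads
$$\sigma_{i+1}I_i+(\sigma_i-\sigma_{i+1})J_i\le\sigma_iI_{i-1}.$$
Telescoping gives $\sigma_{i+1}I_i\le I_0$ for every $i\le k$, as well as
$$\sum_{i=1}^k(\sigma_i-\sigma_{i+1})J_i+\sigma_{k+1}I_k\le I_0.$$
Substitute $s_i=\sigma_i+\eta_i$ in $\Gamma_w$ and sum by parts. With the second inequality of Lemma 11, this yields
$$
\begin{aligned}
\Gamma_w-I_0&\le\sum_{i=2}^k\eta_i(J_i-J_{i-1})+\eta_{k+1}(I_k-J_k)\\
&\le\delta\Big(\sum_{i=2}^kc_iI_i+I_k\Big)\le\delta I_0\Big(\sum_{i=2}^k\frac{c_i}{\sigma_{i+1}}+\frac1{\sigma_{k+1}}\Big).
\end{aligned}
$$
Since $c_i/\sigma_{i+1}=1/\sigma_{i+1}-1/\sigma_i$, the last expression is at most $2\delta I_0/\sigma_{k+1}\le\varepsilon I_0$. ◀

## 5 Proof of Lemma 11

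Write $u=u_i$. Both inequalities become weaker as $c$ grows, because $0\le J_i\le I_i$. We may therefore take $c$ to be exactly the probability that $a_u$ meets $w$.

The set $Z^t=X^t_{P(u)}\setminus N_u$ does not depend on the choices of $u$, since blocking by $u$ is ignored under $P(u)$. For $Y\subseteq N_u$, define
$$h(t,Y)=\mathbb E_t\Big[\mathbf 1[\text{none of }u_{i+1},\dots,u_k\text{ blocks }w]\cdot g(B_w\mid Z^t\cup Y)\Big],$$
and let $h(t)=h(t,\emptyset)$. Then $0\le h(t,Y)\le h(t)$ and $H_i(t)=\mathbb E[h(t,Y_u^t)]$.

The function $h(t)$ is non-increasing on $[0,\theta]$. Indeed, as $t$ grows with the other choices fixed, $B_w=a_w\setminus\widehat Y^t_w$ shrinks, $Z^t$ grows, and the blocking relation stays the same.

Define
$$V(t)=\big(1-t(1-c)\big)h(t)+\mathbb E\big[\mathbf 1[\tau_u<t\text{ and $a_u$ does not meet }w]\cdot h(t,Y_u^t)\big].$$
The event in the indicator has probability $t(1-c)$, and $Y_u^t=\emptyset$ whenever $\tau_u\ge t$. Omitting the argument $t$, we get
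$$(1-t)h\le H_i\le V,\qquad\qquad\big(1-t(1-c)\big)h\le V\le h.\tag{3}$$

Next we bound $H_{i-1}$ from below. There are two cases.

- If $u$ is a phantom, it does not block $w$, and $X^t_{P(u_{i-1})}\subseteq Z^t$. This case contributes at least $qh$.
- If $u$ is real, then $X^t_{P(u_{i-1})}\subseteq Z^t\cup Y_u^t$. With conditional probability $(1-\theta)+(\theta-t)(1-c)$, it has $\tau_u\ge t$ and does not block $w$. It also does not block $w$ on the event in the definition of $V$. This case contributes at least $p(V-c\theta h)$.

Hence
$$H_{i-1}\ge qh+p\,(V-c\theta h).\tag{4}$$

**The second inequality.** By (3) and (4),
$$H_i-H_{i-1}\le c\theta h\le\frac{c\theta}{1-\theta}H_i.$$
Multiply by $p(1-e^{t-\theta})$ and integrate. Since $(1-e^{-\theta})\frac\theta{1-\theta}<1$, we get $J_i-J_{i-1}\le cI_i$.

**The first inequality.** Let $m=m(t)=q+pe^{t-\theta}$. Then $e^{t-\theta}\le m\le1$, and
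$$(1-c)I_i+cJ_i=\int_0^\theta(1-cm)H_i\,dt.$$
By (3) and (4),
$$
\begin{aligned}
H_{i-1}-(1-cm)H_i&\ge(q-pc\theta)h+(cm-q)V\\
&\ge\Big(c(m-p\theta)-t(1-c)\max\{cm-q,0\}\Big)h.
\end{aligned}
$$
The inequality $q+c^2m\ge2c\sqrt{qm}$ gives $(1-c)(cm-q)\le c(\sqrt m-\sqrt q)^2$. The right side is non-negative, so it also bounds $(1-c)\max\{cm-q,0\}$. Using $2\sqrt q=\frac16$ and $\sqrt m\ge e^{(t-\theta)/2}$, we obtain
$$H_{i-1}(t)-(1-cm(t))H_i(t)\ge c\,\Delta(t)\,h(t),\tag{5}$$
where
$$\Delta(t)=q(1-2t)+p(1-t)e^{t-\theta}-p\theta+\frac t6\,e^{(t-\theta)/2}.$$

▷ **Claim 12.** *The function $\Delta$ is concave on $[0,\theta]$, with $\Delta(0)>0$ and $\int_0^\theta\Delta>0$.*

**Proof.** On $[0,\theta]$,
$$\Delta''(t)=-p(1+t)e^{t-\theta}+\tfrac16\big(1+\tfrac t4\big)e^{(t-\theta)/2}<-.56+.2<0.$$
We have $e^{-\theta}=.565525\ldots$ and $e^{-\theta/2}=.752014\ldots$. Thus $\Delta(0)=q-p(\theta-e^{-\theta})>.0069-.0045>0$, and
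$$
\begin{aligned}
\int_0^\theta\Delta&=q(\theta-\theta^2)+p\,(2-\theta-\theta^2-2e^{-\theta})+\tfrac16\,(2\theta-4+4e^{-\theta/2})\\
&>.0017-.0258+.0246>0.
\end{aligned}
$$
◁

By the claim, there is $t_0\in[0,\theta]$ such that $\Delta\ge0$ on $[0,t_0]$ and $\Delta\le0$ on $(t_0,\theta]$. Since $h$ is non-negative and non-increasing,
$$\int_0^\theta\Delta(t)h(t)\,dt\ge h(t_0)\int_0^\theta\Delta(t)\,dt\ge0.$$
Integrating (5) now gives $(1-c)I_i+cJ_i\le I_{i-1}$. ◀

## 6 Conclusion

This paper raises the approximation ratio for non-monotone submodular maximization under an interval constraint from .188 to .32. We do not know whether .32 is optimal. Two further questions are whether this ratio can be reached without a large lifted relaxation, and whether it holds for chordal graphs.

## A Omitted Proofs

Theorem 2 relies on the following result. A continuously differentiable function is DR-submodular if its gradient is coordinatewise non-increasing.

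▶ **Theorem 13** ([1], Theorem 4.2, Lemma 5.2 and Corollary 6.1). *Let $F$ be non-negative, continuously differentiable and DR-submodular on $[0,1]^n$. Let $\mathcal P\subseteq[0,1]^n$ be non-empty, compact, convex and down-closed. Suppose that unbiased estimates of $\nabla F$ with norm at most $G$ are available throughout the cube. Then $T$ rounds of projected ascent produce a random $x\in\mathcal P$ with*
$$\mathbb E[F(x)]\ge(2\sqrt3-3)\max_{\mathcal P}F-\mathrm{poly}(n)\,G/\sqrt T.$$

The rounding below equalizes acceptance probabilities, as in Alaei's single-item scheme [3]. Related prophet inequalities for graphs appear in [4].

**Proof of Theorem 2.** Since the graph is chordal, its vertices can be ordered so that the earlier neighbors $E_j$ of each vertex $j$ form a clique. The polytope
$$\mathcal P=\{x\ge0: x_j+x(E_j)\le1\text{ for all }j\}$$
contains the indicator vector of every independent set. The multilinear extension $F$ satisfies the assumptions of Theorem 13. The vector with entries $f(R_x\cup\{j\})-f(R_x\setminus\{j\})$ is an unbiased gradient estimate of norm at most $n^{3/2}M$. So in time polynomial in $n$ and $1/\epsilon$ we obtain $x\in\mathcal P$ with $\mathbb E[F(x)]\ge(2\sqrt3-3-2\epsilon)\mathrm{OPT}$.

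Fix $x$, sample $R_x$, and scan the vertices in order. If $j\in R_x$ and no vertex of $E_j$ has been accepted, accept $j$ with probability $1/(2-x(E_j))$. The accepted set is independent.

Each $j$ is accepted with probability $x_j/2$. Indeed, at most one vertex of the clique $E_j$ is accepted, so by induction none is accepted with probability $1-x(E_j)/2$. This event is independent of whether $j\in R_x$.

Let $R_{>j}$ be the part of $R_x$ after $j$. Output the set $S$ of accepted vertices $j$ with $f(\{j\}\mid R_{>j})>0$. Build $S$ in reverse order and apply submodularity. Since the acceptance of $j$ is independent of $R_{>j}$,
$$\mathbb E[f(S)]\ge f(\emptyset)+\sum_j\frac{x_j}2\,\mathbb E\big[f(\{j\}\mid R_{>j})\big]=\frac{f(\emptyset)+F(x)}2\ge\frac{F(x)}2.$$
Taking the expectation over $x$ proves the theorem. ◀
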